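# The Block–Sweep Trade-off for Deterministic Black-Box Methods on Convex Non-smooth Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization, over a box, of a smooth convex function plus $m$ Lipschitz convex penalties on possibly overlapping groups of fixed size $d\ge2$. In each step, a deterministic method solves one exact master problem involving the smooth part and evaluates subgradients on an adaptively chosen block of about $m/n_B$ penalties. Arithmetic is free. We prove that the optimal worst-case number of sweeps needed for accuracy $\varepsilon\le1/m$ is
$$1+\big(\sqrt m/n_B\big)^{(d-2)/(d-1)},$$
up to factors polylogarithmic in $m/\varepsilon$. In this model one block is already nearly optimal for pairs. For every larger group size, additional blocks help until there are about $\sqrt m$ of them. The result follows from upper and lower bounds, matching up to logarithms, on the whole trade-off between rounds and evaluations.

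## 1 Background

Block methods divide a full pass over a problem, called a sweep, into cheaper steps, each of which uses what the earlier ones have found. Yao and O'Neill [1] apply this idea to BFGS for the overlapping GroupLASSO. Their method uses only first-order information about the group terms that meet the active block.

Their experiments raise a basic question: how many blocks should one use? On an instance with 200 groups, the number of sweeps falls from about 565 with 2 blocks to about 123 with 20 blocks, and then levels off [1, Table 4]. For groups of size two there is no such decline [1, Table 5].

BFGS is often effective on non-smooth problems [2], but it can converge to a non-optimal point of a convex polyhedral function [3]. We therefore ask the question for the best possible method.

### Problems with Group Structure

We consider
$$\min_{x\in[-1,1]^p}\;F(x)=f(x)+\sum_{\gamma=1}^m\psi_\gamma(x_{G_\gamma}),\tag{1.1}$$
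where the convex penalties $\psi_\gamma$ are available only through subgradient oracles. Partitioned quasi-Newton methods [4] and multi-cut decomposition [5] exploit the same structure. Two costs compete: the total number $W$ of group evaluations, and the number $T$ of sequential rounds in which they are made.

The closest earlier work is by Dong, Jiang, Lee, Padmanabhan and Ye [6]. For sums of terms of fixed size, they reach high accuracy with $W=\widetilde O(m)$ sequential evaluations, and they show that this count is nearly optimal. They also note that interior-point methods [7] take $\widetilde O(\sqrt m)$ iterations, and that robust versions [8] need only $\widetilde O(m)$ evaluations for fixed group size.

These bounds leave open whether $\sqrt m$ rounds are necessary, and how many rounds further evaluations can save. The lower bounds for parallel convex optimization in [9, 10] concern a single high-dimensional function. That of [11] concerns packing and covering problems with a linear optimization oracle.

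We answer both questions for deterministic methods that access $f$ through one exact master problem per round. For fixed group size $d\ge2$, accuracy $\varepsilon\le1/m$ and $T\le\sqrt m$, the optimal trade-off is
$$W\,T^{\,d-2}\approx m^{d/2}\tag{1.2}$$
up to polylogarithmic factors. The interior-point bound is the endpoint $T=\sqrt m$. With $m$ evaluations per round, the optimal number of rounds is $m^{(d-2)/(2d-2)}$ up to the same factors. This is polylogarithmic for pairs, $m^{1/4}$ for triples and $m^{1/3}$ for quadruples.

The proofs borrow Dudley's approximation of convex sets [12], Dantzig–Wolfe columns [13], the dyadic counting used in robust interior-point methods [8], an adversary that keeps the convex hull of its answers [14], and an exponential potential for online balancing [15]. The main new tool is Lemma C.2. It follows a regularization path at a cost governed by the number of groups that leave a previously learned region, although these groups are not known in advance.

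# 2 A Block Method with Group-wise Metrics

## 2.1 Problem Definition

Fix $d\ge2$, let $m\ge2$, and let $X=[-1,1]^p$, where $p$ is arbitrary. The groups $G_\gamma$ are known and have size $d$. Smaller groups can be padded with dummy coordinates. We write $x_\gamma=x_{G_\gamma}$.

The function $f:\mathbb R^p\to\mathbb R$ is convex and differentiable, and each $\psi_\gamma:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz. An *$\varepsilon$-solution* is a point $x\in X$ with $F(x)\le\min_XF+\varepsilon$. The constants $c,C$, and those hidden by $O(\cdot)$, depend only on $d$.

## 2.2 Oracles and Rounds

A method has two oracles, each of which may return any valid answer.

- A **group evaluation** at $(\gamma,u)$ returns $\psi_\gamma(u)$ and a subgradient. The resulting affine minorant is a *cut*.
- A **master call** takes a closed proper convex function $h$ with domain in $X$. It returns a minimizer $x$ of $f+h$, together with $f(x)$ and $\nabla f(x)$.

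Gradient evaluations of $f$, proximal steps on $f$, and the master problems of bundle methods are all master calls.

A **round** consists of at most one master call followed by a batch of group evaluations. The whole batch is chosen before any part of it is answered, and it may contain several evaluations of one group. All other computation is free.

## 2.3 Group-wise State

Let $U=[-2,2]^d$ and let $\mathbb B$ be the Euclidean unit ball. For $\Delta>0$, set
$$\kappa=2(d+1),\qquad\eta=\frac1{8d},\qquad\mu=\frac{\Delta}{8(\kappa+1)m}.$$

A *state at level $\Delta$* consists of a point $x\in X$ and, for each group, an affine function $\ell_\gamma$, a symmetric matrix $S_\gamma\succ0$ and a number $\sigma_\gamma\ge\mu$. Write
$$D_\gamma=\psi_\gamma-\ell_\gamma,\qquad\lambda_\gamma(u)=\|S_\gamma^{-1}(u-x_\gamma)\|,\qquad\underline F=\min_{z\in X}\Big(f(z)+\sum_\gamma\ell_\gamma(z_\gamma)\Big).$$
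We require the following, with a constant $c_1>0$ fixed in Appendix D.

- **(I1)** $D_\gamma\ge0$ on $U$, and $F(x)-\underline F\le\Delta$.
- **(I2)** $x_\gamma+S_\gamma\mathbb B\subset U$, $D_\gamma\le\sigma_\gamma$ on this ellipsoid, and $\sum_\gamma\sigma_\gamma\le2d\Delta$.
- **(I3)** $D_\gamma\ge c_1\mu\lambda_\gamma-\sigma_\gamma$ on $U$.

By (I1), $x$ is a $\Delta$-solution. The other two conditions say that $S_\gamma$ describes the shape of $\psi_\gamma$ near $x_\gamma$.

## 2.4 Algorithm Description

The method has one parameter, a radius $\Lambda\in[1,m]$. Each phase has three parts.

**Local Models.** Apply Lemma B.1 to $E(z)=[D_\gamma(x_\gamma+S_\gamma z)]_+/\sigma_\gamma$, obtaining a lower model $\check E$. Define
$$\check D_\gamma(u)=\max\big\{\sigma_\gamma\check E\big(S_\gamma^{-1}(u-x_\gamma)\big),\;c_1\mu\lambda_\gamma(u)-\sigma_\gamma\big\}$$
and the convex surrogate
$$\phi_\gamma(u)=\ell_\gamma(u)+\max\left\{\check D_\gamma(u),\;\frac{2\big[D_\gamma\big(\tfrac{x_\gamma+u}2\big)\big]_+-D_\gamma(x_\gamma)-\eta\sigma_\gamma}{1+\eta}\right\}.\tag{2.1}$$
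The lemma ensures that the first entry attains the maximum whenever $\lambda_\gamma(u)\le4\Lambda$, so $\phi_\gamma$ is known exactly there. Elsewhere, one evaluation of $\psi_\gamma$ gives a value and a subgradient of $\phi_\gamma$.

**Centering.** Call $(u,M)$ *admissible* if $M\succ0$ is symmetric and the $2d$ points $u\pm Me_l$ lie in $U$. Let $\bar\phi(u,M)$ be the average of a function $\phi$ over these points. Use Lemma C.2 to minimize
$$\Phi(z,M)=f(z)+\sum_\gamma\big(\bar\phi_\gamma(z_\gamma,M_\gamma)-\mu\log\det M_\gamma\big)\tag{2.2}$$
to accuracy $\mu$, over $z\in X$ and admissible pairs $(z_\gamma,M_\gamma)$. Lemma D.1 supplies multipliers $y_\gamma$ for the computed point $(z,M)$.

**State Update.** With $\omega_\gamma=\bar\phi_\gamma(z_\gamma,M_\gamma)-\ell_\gamma(z_\gamma)$, set
$$\begin{aligned}x'&=\tfrac12(x+z),&\ell'_\gamma(u)&=\bar\phi_\gamma(z_\gamma,M_\gamma)+\langle y_\gamma,u-z_\gamma\rangle-\kappa\mu,\\S'_\gamma&=M_\gamma/(2\sqrt d),&\sigma'_\gamma&=(\psi_\gamma-\ell_\gamma')(x_\gamma)+d\kappa\mu+\eta(d\omega_\gamma+\sigma_\gamma).\end{aligned}\tag{2.3}$$

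## 2.5 Algorithm Pseudocode

**Algorithm 1.** Given $\Lambda\in[1,m]$ and $\varepsilon>0$:

1. Let $x$ minimize $f$ on $X$. Set $\ell_\gamma\equiv\psi_\gamma(0)-2\sqrt d$, $S_\gamma=I$, $\sigma_\gamma=4\sqrt d$ and $\Delta=4\sqrt d\,m$.
2. While $\Delta>\varepsilon$:
   - build the surrogates (2.1) for all groups in parallel;
   - solve (2.2) and compute the multipliers;
   - update the state by (2.3) and replace $\Delta$ by $3\Delta/4$.
3. Return $x$.

# 3 Global Complexity Analysis

Both theorems refer to the setting of Sections 2.1–2.2. Let $\mathcal L=\log(m/\varepsilon)$.

**Theorem 3.1** (Upper bound)**.** *For $1\le\Lambda\le m$ and $0<\varepsilon\le1/2$, Algorithm 1 is deterministic and returns an $\varepsilon$-solution using*
$$O\big(\sqrt{m/\Lambda}\;\mathcal L^{5/2}\big)\ \text{rounds}\qquad\text{and}\qquad O\big(m\,\Lambda^{(d-2)/2}\mathcal L^5\big)\ \text{group evaluations}.$$

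**Theorem 3.2** (Lower bound)**.** *Suppose a deterministic method returns a $(1/m)$-solution of every instance using at most $T$ rounds and $W$ group evaluations. Then*
$$W\ge m\qquad\text{and}\qquad W\ge c\,m\left(\frac m{T^2\log m}\right)^{(d-2)/2}.$$
*This holds even for disjoint groups and for $f$ with $m^2$-Lipschitz gradient.*

Taking $\Lambda=m/T^2$ gives (1.2). The upper bound does not depend on $p$, on the overlap pattern, or on the conditioning of $f$. Theorem 3.1 is proved in Appendices B–D, and Theorem 3.2 in Appendix E.

# 4 Number of Blocks vs. Number of Sweeps

Let $1\le n_B\le m$. A *method with $n_B$ blocks* makes at most $\lceil m/n_B\rceil$ group evaluations per round and chooses them adaptively. A *sweep* is $n_B$ rounds, so it allows about as many evaluations as one pass over the penalty.

**Theorem 4.1** (Optimal number of sweeps)**.** *Let $0<\varepsilon\le1/m$. In the setting of Sections 2.1–2.2, let $s_\star$ be the least worst-case number of sweeps in which a deterministic method with $n_B$ blocks finds an $\varepsilon$-solution. Then*
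$$\frac{c}{\sqrt{\log m}}\left[1+\Big(\frac{\sqrt m}{n_B}\Big)^{\frac{d-2}{d-1}}\right]\;\le\;s_\star\;\le\;C\mathcal L^5\left[1+\Big(\frac{\sqrt m}{n_B}\Big)^{\frac{d-2}{d-1}}\right].$$

*Proof.* Put $r=\sqrt m/n_B$. Splitting large batches turns a method with $T$ rounds and $W$ evaluations into one with $n_B$ blocks and at most $T/n_B+W/m$ sweeps. Theorem 3.1 therefore gives
$$s_\star\le C\mathcal L^5\big(r\Lambda^{-1/2}+\Lambda^{(d-2)/2}\big).$$
Choose $\Lambda=\max\{1,r^{2/(d-1)}\}$, which is at most $m$.

Conversely, $s$ sweeps contain $T=sn_B$ rounds and at most $2sm$ evaluations. Theorem 3.2 gives $s\ge1/2$ and $s^{d-1}\ge c\,(r/\sqrt{\log m})^{d-2}$. □

Table 1: Optimal number of sweeps in Theorem 4.1, up to polylogarithmic factors.

| Group size | $n_B=1$ | $n_B=m^{1/4}$ | $n_B\ge\sqrt m$ |
|---|---|---|---|
| 2 | $1$ | $1$ | $1$ |
| 3 | $m^{1/4}$ | $m^{1/8}$ | $1$ |
| 4 | $m^{1/3}$ | $m^{1/6}$ | $1$ |
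| $d$ | $m^{(d-2)/(2d-2)}$ | $m^{(d-2)/(4d-4)}$ | $1$ |

# 5 Conclusion

For deterministic methods with one master call per round and groups of fixed size, we determined the trade-off between rounds and evaluations at accuracy $\varepsilon\le1/m$, up to logarithms. Pairs admit a method that is nearly optimal in both costs at once. For groups of size three or more, nearly linear work requires about $\sqrt m$ sequential steps.

## 5.1 Limitations

The bounds count oracle calls. We do not bound the arithmetic cost of Algorithm 1, and its constants grow quickly with $d$. The lower bound uses both determinism and oracle access to $f$, so it does not cover randomized methods or an explicitly given least-squares term. Table 1 resembles the experiments in [1], but those concern Euclidean norms and fixed coordinate blocks, and our worst-case theorem does not explain them.

## 5.2 Outlook

Two natural next steps are to determine the corresponding curve for randomized methods, and to find out whether quasi-Newton updates of the matrices $S_\gamma$ can replace the centering step.

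# References

[1] Y. Yao and M. O'Neill. (2025). Block Coordinate Descent BFGS Method on Convex Non-smooth Problems. Preprint.

[2] A. S. Lewis and M. L. Overton. (2013). Nonsmooth Optimization via Quasi-Newton Methods. *Mathematical Programming*, 141, 135–163.

[3] Y. Xie. (2026). BFGS on Convex Nonsmooth Functions: Convergence and Failure. *arXiv:2611.39599*.

[4] A. Griewank and Ph. L. Toint. (1982). Partitioned Variable Metric Updates for Large Structured Optimization Problems. *Numerische Mathematik*, 39, 119–137.

[5] J. R. Birge and F. V. Louveaux. (1988). A Multicut Algorithm for Two-Stage Stochastic Linear Programs. *European Journal of Operational Research*, 34, 384–392.

[6] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. (2022). Decomposable Non-Smooth Convex Optimization with Nearly-Linear Gradient Oracle Complexity. *arXiv:2208.03811*.

[7] Y. Nesterov and A. Nemirovskii. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

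[8] Y. T. Lee and S. S. Vempala. (2021). Tutorial on the Robust Interior Point Method. *arXiv:2108.04734*.

[9] A. Nemirovski. (1994). On Parallel Complexity of Nonsmooth Convex Optimization. *Journal of Complexity*, 10, 451–463.

[10] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. (2019). Complexity of Highly Parallel Non-Smooth Convex Optimization. *arXiv:1906.10655*.

[11] P. Klein and N. E. Young. (2002). On the Number of Iterations for Dantzig-Wolfe Optimization and Packing-Covering Approximation Algorithms. *arXiv:cs/0205046*.

[12] R. M. Dudley. (1974). Metric Entropy of Some Classes of Sets with Differentiable Boundaries. *Journal of Approximation Theory*, 10, 227–236.

[13] G. B. Dantzig and P. Wolfe. (1960). Decomposition Principle for Linear Programs. *Operations Research*, 8, 101–111.

[14] G. Elekes. (1986). A Geometric Inequality and the Complexity of Computing Volume. *Discrete & Computational Geometry*, 1, 289–292.

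[15] J. Spencer. (1977). Balancing Games. *Journal of Combinatorial Theory, Series B*, 23, 68–74.

[16] F. John. (1948). Extremum Problems with Inequalities as Subsidiary Conditions. In *Studies and Essays Presented to R. Courant*, 187–204.

[17] S. Bubeck. (2015). Convex Optimization: Algorithms and Complexity. *Foundations and Trends in Machine Learning*, 8, 231–357.

# A Notation and Standard Facts

| Symbol | Meaning |
|---|---|
| $m,\ d,\ n_B$ | number of groups, group size, number of blocks |
| $T,\ W$ | numbers of rounds and of group evaluations |
| $U,\ U'$ | the cubes $[-2,2]^d$ and $[-4,4]^d$ |
| $\Lambda$ | radius of the local models |
| $\Delta,\ \mu$ | current gap bound and centering weight |
| $[t]_+$ | $\max\{t,0\}$ |

Besides elementary convex analysis, we use two published results.

**John's theorem** [16]. Every convex body in $\mathbb R^d$ contains an ellipsoid whose $d$-fold dilation about its center contains the body. In particular, the body contains an ellipsoid and a simplex, each with at least $c$ times its volume.

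**Center-of-gravity method** [17, Theorem 2.1]. Let a convex function take values in $[0,V]$ on a convex body in $\mathbb R^n$. After $j$ evaluations, this deterministic method has evaluated a point within $V(1-1/e)^{j/n}$ of the minimum value.

# B Local Models

We approximate a convex function on a large region, allowing the comparison point to move halfway toward the center. The exponent is $(d-2)/2$ because we work on facets of cubes, and within each facet only on boundaries of level sets.

**Lemma B.1.** *Let $L\ge2$ and $1\le\Lambda\le L$. Let $E:\mathbb R^d\to[0,\infty)$ be convex and $L$-Lipschitz, with $E\le1$ on $\mathbb B$. Using $O(\Lambda^{(d-2)/2}\log^3L)$ evaluations in $O(\log L)$ batches, one can find cuts such that the maximum $\check E$ of zero and these cuts satisfies*
$$2E(z/2)-E(0)\le(1+\eta)\check E(z)+\eta\qquad\text{whenever }\|z\|_\infty\le4\Lambda.\tag{B.1}$$

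*Proof.* **i. The evaluations.** Put $\delta=\eta/(8\sqrt d)$. Use the radii $r=\delta(3/2)^j\le4\Lambda$, $j\ge0$. Use the levels $t=\delta(1+\delta)^j$, $j\ge0$, up to the first one above $1+4\sqrt d\Lambda L$. There are $O(\log L)$ of each.

Let $Y$ be a facet of one of the cubes $[-r,r]^d$. Identify its affine hull with $\mathbb R^{d-1}$ so that $Y=[-r,r]^{d-1}$. Let $\Gamma$ be the boundary of $[-5\Lambda,5\Lambda]^{d-1}$. Divide the faces of $\Gamma$ into grid cells of diameter at most $\sqrt{\delta\Lambda}$. There are $O(\Lambda^{(d-2)/2})$ grid points. For $d=2$, $\Gamma$ consists of two points.

For every facet $Y$, level $t$ and grid point $a$, run the center-of-gravity method on
$$\chi(z)=\frac{100d\Lambda^2}{\delta}[E(z)-t]_++\|z-a\|^2,\qquad z\in Y,$$
for enough steps to guarantee accuracy $\delta\Lambda$. Each run takes $O(\log L)$ steps, and all runs proceed in parallel. Also evaluate $E$ at $0$.

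**ii. Level sets.** Fix $Y$ and $t$, and set
$$P=\{z\in Y:\check E(z)\le t\},\qquad Q=\{z\in Y:E(z)\le t+\delta\}.$$
We claim that every point of $P$ is within $\delta$ of $Q$. Assume $P\ne\emptyset$.

Replacing $E$ by $\check E$ in $\chi$ preserves all the answers received, so the accuracy guarantee also applies to the modified function. The best point $b$ of the run for $a$ therefore satisfies
$$\chi(b)\le\operatorname{dist}(a,P)^2+\delta\Lambda\le100d\Lambda^2.$$
Hence $b\in Q$, and $\operatorname{dist}(a,Q)^2\le\operatorname{dist}(a,P)^2+\delta\Lambda$ at every grid point.

The function $\operatorname{dist}(\cdot,Q)^2$ is convex, while $\operatorname{dist}(\cdot,P)^2-\|\cdot\|^2$ is concave. Interpolating within a cell gives
$$\operatorname{dist}(a,Q)^2\le\operatorname{dist}(a,P)^2+2\delta\Lambda\qquad\text{for all }a\in\Gamma.\tag{B.2}$$

Let $n\in\mathbb R^{d-1}$ be a unit vector with $e=\max_P\langle n,\cdot\rangle-\max_Q\langle n,\cdot\rangle>0$. The ray in direction $n$ from a maximizer in $P$ meets $\Gamma$ at a point $a$, after a distance $s\ge\Lambda$. There $\operatorname{dist}(a,P)=s$ and $\operatorname{dist}(a,Q)\ge s+e$. Thus (B.2) gives $e\le\delta$. Since $Q$ is compact and convex, the claim follows.

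**iii. The inequality.** Suppose $\delta\le\|z\|_\infty\le4\Lambda$. For some $\tau\in[2/3,1]$, the point $\tau z$ lies on one of the facets. Apply the claim with the least level $t\ge\check E(\tau z)$. It yields $b$ with $\|b-\tau z\|\le\delta$ and
$$E(b)\le(1+\delta)\check E(\tau z)+2\delta\le(1+\delta)\big(\tau\check E(z)+(1-\tau)E(0)\big)+2\delta.$$
With $\beta=1/(2\tau)\le3/4$, we can write $z/2=\beta b+(1-\beta)b'$, where $\|b'\|\le3\delta$. Since $0\le E\le1$ on $\mathbb B$, convexity gives $E(b')\le E(0)+3\delta$. Therefore
$$E(z/2)\le\tfrac{1+\delta}2\check E(z)+\tfrac12E(0)+4\delta,$$
which implies (B.1).

If $\|z\|_\infty<\delta$, then $2E(z/2)-E(0)\le E(0)+\|z\|$. The cut at $0$ has slope at most $1$, so $\check E(z)\ge E(0)-\|z\|$. Again (B.1) follows. □

# C Path Following with Few Unknown Terms

## C.1 A net of simplices

All simplices below are $d$-dimensional, and $ta$ denotes the dilation of a simplex $a$ about its centroid.

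**Lemma C.1.** *There is a family $\mathcal N$ of simplices in $U'$ with the following properties.*

- *(N1) Every convex body $\mathcal K\subset U'$ contains a member of volume at least $c\operatorname{vol}\mathcal K$.*
- *(N2) For $t\ge1$, the number of members that lie in a convex body $\mathcal K$ and have volume at least $\operatorname{vol}\mathcal K/t$ is bounded in terms of $d$ and $t$.*

*Proof.* Call $a,a'$ close if $a\subset2a'$ and $a'\subset2a$. Let $\mathcal N$ be a maximal family of simplices in $U'$ in which no two distinct members are close.

For (N1), take a simplex $a\subset\mathcal K$ with $\operatorname{vol}a\ge c\operatorname{vol}\mathcal K$. Some member is close to $\frac12a$. It lies in $a$ and has volume at least $4^{-d}\operatorname{vol}a$.

For (N2), closeness is affine invariant, so we may assume $\mathbb B\subset\mathcal K\subset d\mathbb B$. The simplices in question then have bounded vertices and volume bounded below. Two of them are close whenever their corresponding vertices are within a distance depending only on $d$ and $t$. The pigeonhole principle gives the bound. □

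## C.2 The path-following lemma

Let $w$ be a vector of variables that includes $z\in X$, and consider
$$\Phi(w)=H(w)+\sum_{i=1}^n\phi_i(u_i(w)),\qquad H(w)=f(z)+H_0(w).$$
Here $H_0$ is a known closed proper convex function with bounded domain. The known affine maps $u_i$ send this domain into $U$.

**Lemma C.2.** *Let $L\ge2$ and $1\le k\le L$ be known. Assume:*

1. *The functions $\phi_i,\rho_i:\mathbb R^d\to\mathbb R$ are convex and $L$-Lipschitz. Each $\rho_i$ is known and nonnegative, and $\phi_i$ is known on $\{\rho_i\le3\}$.*
2. *Some minimizer $w^*$ of $\Phi$ has $\sum_i\rho_i(u_i(w^*))\le k$.*
3. *Some $w^0$ has $\rho_i(u_i(w^0))=0$ for all $i$, and $\Phi(w^0)\le\min\Phi+L$.*

*Then a deterministic procedure finds $w$ with $\Phi(w)\le\min\Phi+1/L$. It takes $O(\sqrt k\log^{3/2}L)$ rounds and $O(k\log^4L)$ evaluations of the $\phi_i$, and it uses only their values.*

*Proof.* **i. A relaxation.** A *column* for term $i$ is either a point $u\in U$ with $\rho_i(u)\le1$ or a simplex in $\mathcal N$. A point is its own only vertex. For a column $a$, let $o(a)$ be its centroid, and let $g[a]$ be the average of a function $g$ over its vertices.

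Let $q(t)=t^2$ on $[0,3]$ and $q(t)=6t-9$ for $t\ge3$. Put $v(a)=0$ for points and $v(a)=1+\log(\operatorname{vol}U'/\operatorname{vol}a)$ for simplices. Define
$$r_i(a)=A\,(q\circ\rho_i)[a]+v(a),$$
where $A$ is a large constant multiple of $\log L$, fixed in part iv.

Let $\xi=(w,\pi_1,\dots,\pi_n)$, where $\pi_i$ is a probability measure on the columns with $\int o\,d\pi_i=u_i(w)$. Write $\|\pi_i\|^2=\sum_{a\in\mathcal N}\pi_i(a)^2$, a sum over simplices only. Define the convex functions
$$\mathcal C(\xi)=H(w)+\sum_i\int\phi_i[a]\,d\pi_i,\qquad R(\xi)=\sum_i\Big(\int r_i\,d\pi_i+\|\pi_i\|^2\Big).$$
Jensen's inequality gives $\mathcal C(\xi)\ge\Phi(w)$.

For $u\in[-3,3]^d$ and $0<s\le1$, apply (N1) to the $2^d$ cubes of side $s$ with common corner $u$. The resulting centroids occupy all orthants at $u$, so $u$ is a convex combination of them. Use this representation, with $s=1/(2\sqrt dL^3)$, for the at most $k$ terms with $\rho_i(u_i(w^*))>1$. Use point columns for the other terms. Since $q(t)\le6t$, we obtain $\xi^*$ with
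$$\mathcal C(\xi^*)\le\min\Phi+\frac1{2L},\qquad R(\xi^*)\le K:=CAk.\tag{C.1}$$

**ii. The path.** Put $\theta_j=2Le^{-j/\sqrt K}$, and let $J$ be the first index with $\theta_J\le1/(6KL)$. Then $J=O(\sqrt k\log^{3/2}L)$. At stage $j\in\{0,\dots,J\}$, let $\xi_j=(w_j,\pi^j)$ be any minimizer of
$$\mathcal C(\xi)+\theta_jK\exp\big(R(\xi)/K\big).\tag{C.2}$$
Minimizers exist. Indeed, the point columns form a compact set, and by (N2) only finitely many simplices have $v$ below a given bound. The measures in a sublevel set are therefore tight, and all terms are lower semicontinuous. Comparison with (C.1) gives $\Phi(w_J)\le\min\Phi+1/L$.

Write $R_j=R(\xi_j)$ and $\Theta_j=\theta_j\exp(R_j/K)$. By first-order optimality, $\xi_j$ also minimizes $\mathcal C+\Theta_jR$. For $s<t$, the two optimality inequalities give $(\Theta_s-\Theta_t)(R_t-R_s)\ge0$. Moreover,
$$\log\frac{\Theta_s}{\Theta_t}+\frac{R_t-R_s}K=\frac{t-s}{\sqrt K}.$$
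Both summands on the left are thus nonnegative. Using the optimality of $\xi_t$ and $\Theta_s-\Theta_t\le\Theta_s\log(\Theta_s/\Theta_t)$, we get
$$(\mathcal C+\Theta_sR)(\xi_t)-(\mathcal C+\Theta_sR)(\xi_s)\le(\Theta_s-\Theta_t)(R_t-R_s)\le\Theta_s(t-s)^2.\tag{C.3}$$

**iii. Reduced costs.** Minimizing the $i$-th part of $\mathcal C+\Theta_sR$ over $\pi_i$ gives a convex function of $u_i$. By part i it is finite near $U$. The subdifferential sum rule therefore gives vectors $y_i$ such that $w_s$ minimizes $H+\sum_i\langle y_i,u_i(\cdot)\rangle$ and $\pi_i^s$ minimizes
$$Q_i(\pi)=\int b_i\,d\pi+\Theta_s\|\pi\|^2$$
over all probability measures on the columns. Here
$$b_i(a)=\phi_i[a]+\Theta_sr_i(a)-\langle y_i,o(a)\rangle+\text{const},$$
with the constant chosen so that $\inf b_i=0$.

Call $a$ *cheap at stage $s$* if $b_i(a)\le2\Theta_s$. Every column in the support of $\pi_i^s$ is cheap. Otherwise, moving a little mass to a column with $b_i$ near zero would decrease $Q_i$. Comparison with a single column also gives $Q_i(\pi_i^s)\le\Theta_s$.

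The left side of (C.3) is at least $\sum_i\big(Q_i(\pi_i^t)-Q_i(\pi_i^s)\big)$, and each summand is at least $\Theta_s\|\pi_i^t-\pi_i^s\|^2$. Hence
$$\sum_i\|\pi_i^t-\pi_i^s\|^2\le(t-s)^2.\tag{C.4}$$
For $t=s+1$ we also obtain $Q_i(\pi_i^{s+1})\le2\Theta_s$. Consequently,
$$\text{some column in the support of }\pi_i^{s+1}\text{ is cheap at stage }s.\tag{C.5}$$

**iv. Cheap columns lie together.** Call two simplices of $\mathcal N$ *neighbors* if the volume of their convex hull is at most $C_*$ times the volume of each. A neighbor of $a$ has volume comparable to that of $a$. It also lies in a bounded dilation of $a$, because the barycentric coordinates of its points are at most $C_*$ in absolute value. By (N2), each simplex has $O(1)$ neighbors.

For suitable $C_*$ and $A$, the following hold for every stage and every term.

- **(a)** Any two cheap simplices are neighbors.
- **(b)** Let $t\in\{1,2\}$. If a cheap column has a vertex with $\rho_i\le t$, then all vertices of all cheap columns have $\rho_i\le t+1$.

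We drop the indices. Let $g=\phi+\Theta A\,q\circ\rho-\langle y,\cdot\rangle+\text{const}$, normalized so that $\min_{U'}g=0$. Then $b(a)=g[a]+\Theta v(a)-g_0$, where $g_0=\inf_a\big(g[a]+\Theta v(a)\big)$. Put
$$\mathcal K_t=\{u\in U':g(u)\le t\Theta\},\qquad\nu=\log\frac{\operatorname{vol}U'}{\operatorname{vol}\mathcal K_1}.$$
Convexity gives $\operatorname{vol}\mathcal K_t\le t^d\operatorname{vol}\mathcal K_1$ for $t\ge1$. Applying (N1) to $\mathcal K_1$ gives $g_0\le\Theta(\nu+C)$.

Let $a$ be a cheap simplex with $g[a]=t\Theta$. Then
$$t+\log\frac{\operatorname{vol}\mathcal K_1}{\operatorname{vol}a}\le C\qquad\text{and}\qquad a\subset\mathcal K_{1+(d+1)t}.$$
Thus $t\le C+d\log(1+(d+1)t)$, so $t\le C$. It follows that $a\subset\mathcal K_C$ and $\operatorname{vol}a\ge c\operatorname{vol}\mathcal K_1$. This proves (a), with $C_*$ depending only on $d$.

For (b), we first bound $\nu$. The function $g+\langle y,\cdot\rangle$ has Lipschitz constant $L_1=L+6\Theta AL$. At $u=\int o\,d\pi\in U$, Jensen's inequality gives $g(u)\le g_0+2\Theta$. If $y\ne0$, the ball of radius $1/2$ about $u+\frac32y/\|y\|$ lies in $U'$, and on it $g\le g(u)+2L_1-\|y\|$. By (N1) it contains a simplex with $v\le C$. The definition of $g_0$ now gives $\|y\|\le2L_1+C\Theta$.

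Since $1/\Theta\le1/\theta_J\le CAL^2$, the function $g/\Theta$ is $CAL^3$-Lipschitz. Hence $\nu\le C\log(AL)$, and every vertex of a cheap column satisfies
$$g\le(d+1)(g_0+2\Theta)\le C\Theta\log(AL),$$
with $C$ independent of $A$.

Suppose two such vertices $u,u'$ have $\rho(u)\le2$ and $\rho(u')\ge\rho(u)+1$. The difference
$$\tfrac12q(\rho(u))+\tfrac12q(\rho(u'))-q\big(\tfrac12\rho(u)+\tfrac12\rho(u')\big)$$
equals $1/4$ when $\rho(u')=\rho(u)+1$, and it is nondecreasing in $\rho(u')$. Since $\phi$ and $\rho$ are convex and $q$ is nondecreasing,
$$0\le g\big(\tfrac{u+u'}2\big)\le C\Theta\log(AL)-\Theta A/4.$$
This is impossible when $A$ is a sufficiently large multiple of $\log L$, which proves (b).

**v. The procedure.** Call a column *available* if each of its vertices has $\rho_i\le3$ or has been evaluated. At stage $j$, minimize (C.2) over available columns. Minimizing the known terms over all variables except $z$ leaves a closed proper convex function of $z$, so this takes one master call.

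Call term $i$ *exposed* at stage $j$ if the support of $\pi_i^j$ contains no point column. For each exposed term, take all simplices within two neighbor steps of a simplex in the support. Evaluate $\phi_i$ at those of their vertices that have not yet been evaluated.

We show by induction that every unrestricted minimizer of (C.2) uses only available columns. The computed point is then an unrestricted minimizer too.

At stage $0$, compare with $w^0$, for which point columns give $R=0$. This yields $R_0\le L/\theta_0=1/2$. Since $v\ge1$ on simplices, each $\pi_i^0$ puts mass at most $1/2$ on them. Its support therefore contains a point column, and (b) shows that the whole support is available.

Now take an unrestricted minimizer at stage $j+1$, and let $a$ be the column given by (C.5). There are three cases.

- If $a$ is a point, then (b) at stage $j+1$ puts the new support in $\{\rho_i\le2\}$.
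- If $i$ is not exposed at stage $j$, then (b) at stage $j$ puts $a$ in $\{\rho_i\le2\}$. Applying (b) at stage $j+1$ puts the new support in $\{\rho_i\le3\}$.
- Otherwise, (a) at stage $j$ makes $a$ a neighbor of a simplex in the old support. By (a) at stage $j+1$, every simplex in the new support is a neighbor of $a$, so its vertices have been evaluated.

Point columns are always available. This completes the induction, and the procedure takes $J+1$ rounds.

**vi. Counting evaluations.** Fix $i$. Let $t_0=0$, and let $t_1$ be the first stage at which $i$ is exposed. For $l\ge1$, let $t_{l+1}$ be the first later exposed stage whose support is disjoint from that at $t_l$. Let $n_i$ be the number of times $t_1,t_2,\dots$ so defined.

No evaluations of $\phi_i$ occur before $t_1$. From $t_l$ until just before the next such time, or until the end, every exposed support meets the support at $t_l$. By (a), all simplices evaluated in this period are within four neighbor steps of one fixed simplex. Term $i$ therefore costs $O(n_i)$ evaluations.

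By (a), the support at $t_{l+1}$ has $O(1)$ members. It carries mass $1$ at stage $t_{l+1}$ and mass at most $1/2$ at stage $t_l$. Hence $\|\pi_i^{t_{l+1}}-\pi_i^{t_l}\|\ge c$.

Split each $[t_l,t_{l+1}]$ into $O(\log J)$ dyadic intervals, that is, intervals of the form $[2^ab,2^a(b+1)]$ with integers $a,b\ge0$. By Cauchy–Schwarz, their squared increments sum to at least $c/\log J$. Summing over $i$ and using (C.4),
$$\sum_in_i\le C\log J\sum_{\text{dyadic }I\subset[0,J]}|I|^2\le CJ^2\log J=O(k\log^4L).\qquad\square$$

# D Global Convergence

Fix a state at level $\Delta$ with $\varepsilon<\Delta\le4\sqrt d\,m$. The ball $x_\gamma+\mathbb B$ lies in $U$, so (I1) and $D_\gamma(x_\gamma)\le\sigma_\gamma$ give $\|\nabla\ell_\gamma\|\le1+\sigma_\gamma$. Also $\|S_\gamma\|\le C$ by (I2), while (I3) bounds $\|S_\gamma^{-1}\|$ by a polynomial in $m/\varepsilon$. All Lipschitz constants below, and $1/\mu$, are therefore at most a known $L$ with $\log L=O(\mathcal L)$.

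In particular, Lemma B.1 applies as described in Section 2.4. Convexity, (I1), (I3) and (2.1) give, for $u\in U$,
$$\ell_\gamma(u)\le\ell_\gamma(u)+\check D_\gamma(u)\le\phi_\gamma(u)\le\psi_\gamma(u),\tag{D.1}$$
$$2\psi_\gamma\big(\tfrac{x_\gamma+u}2\big)\le\psi_\gamma(x_\gamma)+\phi_\gamma(u)+\eta\big((\phi_\gamma-\ell_\gamma)(u)+\sigma_\gamma\big).\tag{D.2}$$
We write $\bar F(z,M)=f(z)+\sum_\gamma\bar\phi_\gamma(z_\gamma,M_\gamma)$.

## D.1 The centering step

**Lemma D.1.** *In $O(\sqrt{m/\Lambda}\,\mathcal L^{3/2})$ rounds and $O(m\mathcal L^4)$ evaluations, one can compute a feasible point $(z,M)$ of (2.2) and vectors $y_\gamma$ such that*
$$f(z)+\sum_\gamma\langle y_\gamma,z_\gamma\rangle\le\min_{z'\in X}\Big(f(z')+\sum_\gamma\langle y_\gamma,z'_\gamma\rangle\Big)+\mu.\tag{D.3}$$
*Moreover, with $g_\gamma=\phi_\gamma-\langle y_\gamma,\cdot\rangle$, every admissible $(u,M')$ satisfies*
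$$\bar g_\gamma(z_\gamma,M_\gamma)-\mu\log\det M_\gamma\le\bar g_\gamma(u,M')-\mu\log\det M'+\mu.\tag{D.4}$$

*Proof.* Apply Lemma C.2 with $w=(z,M)$. Each point $z_\gamma\pm M_\gamma e_l$ gives one term, with function $\phi_\gamma/(2d)$ and $\rho=[\lambda_\gamma-1]_+/\Lambda$. Assumption 1 holds because $\rho\le3$ implies $\lambda_\gamma\le4\Lambda$.

For Assumption 2, compare a minimizer $(z^*,M^*)$ with the feasible point $\big(\frac{x+z^*}2,\frac{M^*}2\big)$. Convexity and (D.1) give
$$\bar F(z^*,M^*)\le F(x)+2md\mu\log2\le F(x)+\Delta.$$
By (I1) and (D.1), the averages of $\check D_\gamma$ over the points $z_\gamma^*\pm M_\gamma^*e_l$ therefore sum to at most $2\Delta$. Since $\check D_\gamma\ge c_1\mu\lambda_\gamma-\sigma_\gamma$, the corresponding averages of $\lambda_\gamma$ sum to $O(m)$. We may thus take $k=Cm/\Lambda$.

Assumption 3 holds at $w^0=(x,S)$. There $\rho=0$ and $\bar F(x,S)\le F(x)+2d\Delta$, while $|\log\det S_\gamma|=O(\mathcal L)$ and $\min\Phi\ge\underline F-Cm\mu$.

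Let $(z,M)$ be the output, and evaluate each $\phi_\gamma$ at $z_\gamma\pm M_\gamma e_l$. Let $\phi_\gamma^\flat\le\phi_\gamma$ be the maximum of $\ell_\gamma+\check D_\gamma$ and all cuts of $\phi_\gamma$ obtained. Define $\Phi^\flat$ by (2.2) with these known functions.

The functions $\phi_\gamma^\flat$ satisfy (D.1) and the same Lipschitz bounds. They agree with $\phi_\gamma$ on the known region and at every evaluated point. Thus the assumptions above hold for $\Phi^\flat$, and our run is also a valid run on $\Phi^\flat$. Hence
$$\Phi(z,M)=\Phi^\flat(z,M)\le\min\Phi^\flat+\mu.\tag{D.5}$$

Let $V_\gamma(u)$ be the minimum of $\bar\phi_\gamma^\flat(u,M')-\mu\log\det M'$ over $M'$ with $(u,M')$ admissible. This known convex function is finite on the interior of $U$. One master call gives a minimizer $\hat x$ of $f+\sum_\gamma V_\gamma$ on $X$, together with $\nabla f(\hat x)$. From the optimality condition we compute $y_\gamma\in\partial V_\gamma(\hat x_\gamma)$ such that $\hat x$ minimizes $f+\sum_\gamma\langle y_\gamma,\cdot\rangle$ on $X$. Then
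$$\min\Phi^\flat=\min_{z'\in X}\Big(f(z')+\sum_\gamma\langle y_\gamma,z'_\gamma\rangle\Big)+\sum_\gamma\min_u\big(V_\gamma(u)-\langle y_\gamma,u\rangle\big).$$
The gap in (D.5) accordingly splits into $m+1$ nonnegative parts, each at most $\mu$. Since $\phi_\gamma^\flat\le\phi_\gamma$, these give (D.3) and (D.4). □

## D.2 The state update

**Lemma D.2.** *For a suitable $c_1$ depending only on $d$, the update (2.3) gives a state at level $3\Delta/4$.*

*Proof.* **i. New minorants.** For $v\in U$, use $\big(\frac{z_\gamma+v}2,\frac{M_\gamma}2\big)$ in (D.4). Convexity gives $\bar g_\gamma(z_\gamma,M_\gamma)\le g_\gamma(v)+\kappa\mu$. Thus
$$P_\gamma:=\phi_\gamma-\ell'_\gamma\ge0\ \text{ on }U,\qquad\bar P_\gamma(z_\gamma,M_\gamma)=\kappa\mu.$$
In particular, $D'_\gamma:=\psi_\gamma-\ell'_\gamma\ge P_\gamma\ge0$ on $U$. Also $P_\gamma(z_\gamma)\le\kappa\mu$, and $P_\gamma\le2d\kappa\mu$ on $O_\gamma=\operatorname{conv}\{z_\gamma\pm M_\gamma e_l\}$.

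**ii. Growth.** Suppose $v\in U$ and $P_\gamma(v)\le2d\kappa\mu$. The same bound then holds on $\operatorname{conv}(O_\gamma\cup\{v\})$. By John's theorem, this set contains an ellipsoid $u+M'\mathbb B$ with $M'\succ0$ and
$$\det M'\ge c\,\|M_\gamma^{-1}(v-z_\gamma)\|\det M_\gamma.$$
The pair $(u,M')$ is admissible, so (D.4) gives $\log(\det M'/\det M_\gamma)\le2d\kappa+1$. Hence $\|M_\gamma^{-1}(v-z_\gamma)\|<C_2$, for a constant $C_2\ge2$ that does not involve $c_1$.

Along any segment in $U$ starting at $z_\gamma$, the function $P_\gamma$ has therefore risen by at least $\mu$ when this norm reaches $C_2$. By convexity,
$$\mu\|M_\gamma^{-1}(v-z_\gamma)\|\le C_2\big(P_\gamma(v)+\mu\big)\qquad\text{for all }v\in U.$$
Applying this at $v$ and at $x_\gamma$ gives
$$\mu\|(S'_\gamma)^{-1}(v-x'_\gamma)\|\le2\sqrt dC_2\big(D'_\gamma(v)+D'_\gamma(x_\gamma)+2\mu\big)\le2\sqrt dC_2\big(D'_\gamma(v)+\sigma'_\gamma\big).$$
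This proves (I3) with $c_1=1/(2\sqrt dC_2)$.

**iii. The gap.** Let $\omega=\sum_\gamma\omega_\gamma\ge0$, and let $\underline F'$ be the new lower bound. By (D.3),
$$\underline F'\ge\bar F(z,M)-(\kappa m+1)\mu\ge\bar F(z,M)-\Delta/8\ge\underline F+\omega-\Delta/8.$$
Consequently,
$$0\le\sum_\gamma D'_\gamma(x_\gamma)\le F(x)-\underline F'\le\tfrac98\Delta-\omega.\tag{D.6}$$
Summing (D.2) at $u=z_\gamma$ and using convexity gives $2F(x')\le F(x)+\bar F(z,M)+\eta(\omega+2d\Delta)$. Hence
$$2\big(F(x')-\underline F'\big)\le\big(\tfrac98\Delta-\omega\big)+\tfrac18\Delta+\eta\omega+\tfrac14\Delta\le\tfrac32\Delta.$$
This proves (I1).

**iv. The ellipsoids.** We have $x'_\gamma+S'_\gamma\mathbb B\subset\frac12(x_\gamma+O_\gamma)\subset U$. On $O_\gamma$ we have $\phi_\gamma-\ell_\gamma\le2d\omega_\gamma$, so (D.2) gives, for $u\in O_\gamma$,
$$2D'_\gamma\big(\tfrac{x_\gamma+u}2\big)\le D'_\gamma(x_\gamma)+2d\kappa\mu+\eta(2d\omega_\gamma+\sigma_\gamma)\le2\sigma'_\gamma.$$
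Finally, $\sigma'_\gamma\ge\mu$, and (D.6) gives
$$\sum_\gamma\sigma'_\gamma\le\Big(\frac98+\frac d8+\frac{25}{64}\Big)\Delta\le2d\cdot\frac34\Delta.$$
This proves (I2). □

*Proof of Theorem 3.1.* Initially $0\le D_\gamma\le4\sqrt d$ on $U$ and $x$ minimizes $f$, which gives (I1) and (I2). Since $c_1\le1/(4\sqrt d)$, we also have $c_1\mu\lambda_\gamma\le\mu\le\sigma_\gamma$ on $U$, which gives (I3).

By Lemma D.2, the algorithm stops with an $\varepsilon$-solution after $O(\mathcal L)$ phases. By Lemmas B.1 and D.1, each phase takes $O(\sqrt{m/\Lambda}\,\mathcal L^{3/2})$ rounds and $O(m\Lambda^{(d-2)/2}\mathcal L^4)$ evaluations. □

# E The Lower Bound

In each round, the adversary changes one group norm in a direction that has not been examined. The change is chosen to penalize the new part of the latest master answer. A balancing argument ensures that mixing old answers cannot avoid these penalties.

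*Proof of Theorem 3.2.* Take $p=md$ and disjoint groups.

**i. Every group must be evaluated.** Run the method with $f=0$ and all $\psi_\gamma=0$. If some group is never evaluated, change its penalty to $\pm u_1$, choosing the sign that makes it nonnegative at the output. The output then has error at least $1$. Hence $W\ge m$, which settles $d=2$.

Let $d\ge3$, and put
$$\beta=16T^2/m,\qquad\zeta=12\beta\log m.$$
It suffices to show $W\ge c\,m\,\zeta^{-(d-2)/2}$. If $\zeta>1/10$, this follows from $W\ge m$. Assume $\zeta\le1/10$, which implies $T\le m/8$.

Define $\alpha\in(0,\pi/2)$ by $(1+\zeta)\cos\alpha=1$, so that $\alpha\le\sqrt{2\zeta}$. Suppose, for a contradiction, that $W<c\,m\,\zeta^{-(d-2)/2}$ with $c$ small. The unit vectors in $\mathbb R^{d-1}$ within angle $2\alpha$ of a given line form a fraction at most $C\alpha^{d-2}$ of the sphere. Thus, given at most $4W/m$ lines through the origin, some unit vector makes an angle greater than $2\alpha$ with all of them.

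**ii. The functions.** Write $x_\gamma=(t_\gamma,w_\gamma)\in\mathbb R\times\mathbb R^{d-1}$. For a unit vector $v$, define the 1-Lipschitz norms
$$\psi^0(t,w)=\tfrac12\max\{|t|,\|w\|\},\qquad\psi^v(t,w)=\tfrac12\max\{|t|,\|w\|,(1+\zeta)|\langle v,w\rangle|\}.$$
For a nonempty compact convex set $Z$, define
$$f_Z(x)=4Tm\operatorname{dist}(x,Z)^2-\tfrac12\sum_\gamma t_\gamma.$$
This function is convex, and its gradient has Lipschitz constant $8Tm\le m^2$. Finally, let
$$Y=\Big\{x:\ \|w_\gamma\|\le t_\gamma\le1\text{ for all }\gamma,\quad\sum_\gamma t_\gamma\le T+1\Big\}\subset X.$$

**iii. The adversary.** Initially all penalties equal $\psi^0$. Before round $j$, the adversary has chosen groups $\gamma_i$, unit vectors $u_i,v_i$ and points $a_i\in Y$ for all $i<j$. It then proceeds as follows.

1. It selects a new group $\gamma_j$ that has been evaluated at most $4W/m$ times, by the rule in part iv.
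2. It chooses two unit vectors at angle $\alpha$ to each other. Both make an angle greater than $\alpha$ with every line $\mathbb Rw$, $w\ne0$, arising from an evaluation of this group. This is possible by part i. Let $I_j$ be the segment joining them.
3. It defines
$$Y_j=\{x\in Y:\ x_{\gamma_i}=(1,u_i)\text{ for }i<j,\ \ x_{\gamma_j}\in\{1\}\times I_j\}$$
and $Z_j=\operatorname{conv}(Y_j\cup\{a_1,\dots,a_{j-1}\})$. It answers the master call using $f_{Z_j}$.
4. It writes the projection of the returned point onto $Z_j$ as a convex combination of $a_1,\dots,a_{j-1}$ and a point $a_j\in Y_j$. If there was no call, it takes any $a_j\in Y_j$.
5. It lets $v_j$ be an endpoint of $I_j$ with weight at least $1/2$ in $w_{\gamma_j}(a_j)$, and lets $u_j$ be the other endpoint. It changes $\psi_{\gamma_j}$ to $\psi^{v_j}$ and answers the batch of evaluations.

**iv. Selecting the groups.** Let $s_i$ be the sum of $t_{\gamma_l}(a_i)$ over the groups $\gamma_l$ with $l>i$ selected so far. We arrange that
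$$s_i\le\zeta/12\qquad\text{for all }i.\tag{E.1}$$

In round $j$, exclude three sets of groups:

- those already selected, of which there are at most $m/8$;
- those evaluated more than $4W/m$ times, of which there are at most $m/4$;
- those with $t_\gamma(a_i)>\beta$ for some $i<j$, of which there are at most $2T^2/\beta=m/8$.

At least $m/2$ groups remain. For a uniformly random remaining group $\gamma$ and each $i<j$, the bound $e^t\le1+2t$ on $[0,1]$ gives
$$\mathbb E\exp\big(t_\gamma(a_i)/\beta\big)\le1+\frac{8T}{\beta m}=1+\frac1{2T}.$$
Select a remaining group that multiplies $\sum_{i<j}\exp(s_i/\beta)$ by at most this factor. Each new point adds $1$ to the sum, so the sum never exceeds $eT\le m$. Hence $s_i\le\beta\log m$, which is (E.1).

**v. The final instance.** Let $\hat x$ be the output after $T$ rounds. Choose an unselected group $\gamma_{T+1}$ and a unit vector $u_{T+1}$ with
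$$\langle u_{T+1},w_{\gamma_{T+1}}(\hat x)\rangle\le0.\tag{E.2}$$
Let $x^*$ equal $(1,u_j)$ on $\gamma_j$ for $j\le T+1$, and zero elsewhere. The instance consists of the final penalties and $f_Z$, where
$$Z=\operatorname{conv}\{a_1,\dots,a_T,x^*\}.$$

The master answers are valid for this instance. The sets $Y_j$ decrease and contain $x^*$, so $Z\subset Z_j$ and $f_Z\ge f_{Z_j}$. The projection of the $j$-th returned point onto $Z_j$ lies in $Z$. The two functions therefore have the same value and gradient at that point, and it also minimizes $f_Z+h$.

The group answers are valid too. We have $\psi^{v_j}\ge\psi^0$, with equality at every point evaluated before the change. The earlier values and subgradients are therefore preserved.

**vi. The output is not a solution.** We have
$$F(x)=4Tm\operatorname{dist}(x,Z)^2+\sum_\gamma\big(\psi_\gamma(x_\gamma)-\tfrac12t_\gamma\big).$$
Every term is nonnegative and vanishes at $x^*$, so $\min_XF=0$. The linear function
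$$G(x)=\sum_{j=1}^T\big((1+\zeta)\langle v_j,w_{\gamma_j}\rangle-t_{\gamma_j}\big)$$
satisfies $G\le2F$, $G(x^*)=0$ and $\|\nabla G\|\le2\sqrt T$.

At $a_i$, the terms of $G$ with $j<i$ vanish. The term $j=i$ is at least $\zeta/2$, and each term with $j>i$ is at least $-3t_{\gamma_j}(a_i)$. By (E.1),
$$G(a_i)\ge\zeta/4\qquad\text{for all }i.$$

Suppose $F(\hat x)\le1/m$, and let $z$ be the projection of $\hat x$ onto $Z$. Then $\|z-\hat x\|\le1/(2m\sqrt T)$, so $G(z)\le3/m$. Write $z$ as a convex combination of $a_1,\dots,a_T$ and $x^*$. The total weight of the $a_i$ is at most $12/(m\zeta)\le1/16$. Therefore
$$\langle u_{T+1},w_{\gamma_{T+1}}(\hat x)\rangle\ge\frac{15}{16}-\frac1{16}-\frac1{2m\sqrt T}>0,$$
contradicting (E.2). □
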